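\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A chain rule for penalty functions of quasiconvex compositions without compact cone generators}
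\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ararat and Ayg\"un expressed the penalty function of a quasiconvex composition $f\circ g$ as an infimum over the scalarizations of $g$, assuming a compact cone generator, strict monotonicity, and semicontinuity. We prove that a slightly enlarged infimum is sublinear as soon as $g$ is naturally quasiconcave, and we characterize when its closure is the penalty function of $f\circ g$. For decreasing, lower semicontinuous, quasiconvex $f$, it follows that the formula holds up to closure at every level where the sublevel set of $f\circ g$ is nonempty, provided that $g$ is also either lower demicontinuous or an increasing map between Banach lattices. If, in addition, $g$ is regularly increasing, its domain has strictly positive elements, and the cone of its range has interior points, then no closure is needed and the infimum is attained. In general the closure is indispensable: on $L^2$, the original formula can fail at every nonzero element of the polar cone. We apply the results to systemic risk measures, including those based on the Eisenberg--Noe model.\\
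{\bf Key words:} penalty function, quasiconvex composition, natural quasiconcavity, surrogate duality, systemic risk measure\\
{\bf MSC Codes:} 46N10, 46A20, 52A01, 91G45
\end{abstract}

\section{Introduction}

A common way to measure the risk of a financial network is to aggregate a random shock into one random variable and then apply a univariate risk measure \cite{chen}. The result is a composition $f\circ g$. If the risk measure is only quasiconvex, its dual description is given by a \emph{penalty function} $\alpha_f$, which lists the support functions of its sublevel sets \cite{DK}. One therefore needs a chain rule for penalty functions.

Ararat and Ayg\"un \cite{AA} studied this problem for $g\colon\X\to\Y$ and $f\colon\Y\to\overline{\R}$, where $\X,\Y$ are locally convex spaces ordered by cones $C,D$. Their main theorem \cite[Thm.~4.6]{AA} states that
\begin{equation}\label{eq:AA}
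\alpha_{f\circ g}(x^*,m)=\inf_{y^*\in D^\circ\setminus\{0\}}\alpha_{y^*\circ g}\big(x^*,\alpha_f(y^*,m)\big)
\end{equation}
for $x^*\in C^\circ\setminus\{0\}$ and $m\in\R$. There, $f$ is decreasing, lower semicontinuous, and quasiconvex, while $g$ is naturally quasiconcave, lower demicontinuous, and regularly increasing. Moreover, both cones have strictly positive elements, and $D^\circ$ has a compact convex generator. The generator assumption is also used for set-valued convex compositions in \cite{Ar}.

In the convex theory, the conjugate of a composition is the closure of an infimum, and qualification conditions serve to remove the closure; see \cite{BGW}, \cite[Sect.~2.8]{zal}, and \cite{Vi} for recent developments. That infimum is convex because it is the marginal of a jointly convex function. No such reason is available in \eqref{eq:AA}. At a fixed level $m$, the identity \eqref{eq:AA} is an instance of surrogate duality \cite{Lu,PV}. For convex constraints, Suzuki and Kuroiwa \cite{SK} characterized surrogate duality by the closedness of a cone. For maps with quasiconvex scalarizations, theorems of the alternative are known under semicontinuity and interiority assumptions \cite{JON,FHV}.

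Our main result, Theorem~\ref{thm:main}, assumes only that $g$ is naturally quasiconcave. It shows that the infimum in \eqref{eq:AA} becomes sublinear in $x^*$ when $\alpha_f(y^*,m)$ is approached from above. It also gives a necessary and sufficient condition for the closure of this sublinear function to be $\alpha_{f\circ g}(\cdot,m)$. Under that condition, and if the $m$-sublevel set of $f\circ g$ is nonempty,
\begin{equation}\label{eq:chain}
\alpha_{f\circ g}(x^*,m)=\liminf_{z^*\to x^*}\ \inf_{y^*\in D^\circ\setminus\{0\}}\alpha_{y^*\circ g}\big(z^*,\alpha_f(y^*,m)\big),\qquad x^*\in\X^*.
\end{equation}
For $f$ as in \cite{AA}, the condition holds whenever $g$ is lower demicontinuous, with no monotonicity of $g$ and no compactness or strict positivity assumption on the cones. It also holds for increasing maps between Banach lattices, with no continuity of $g$ (Theorem~\ref{thm:cond}).

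We then return to \eqref{eq:AA}. When $D$ has interior points, we recover it under weaker hypotheses than in \cite{AA} and show that the infimum is a minimum. For instance, in finite dimensions both semicontinuity assumptions of \cite[Thm.~4.6]{AA} can be deleted (Corollary~\ref{cor:solid}).

When $D$ has no interior points, \cite[Thm.~4.6]{AA} is not correct as stated. Its proof needs a generator that avoids the origin, and Example~\ref{ex:L2} satisfies all its hypotheses while \eqref{eq:AA} fails for every $x^*\in C^\circ\setminus\{0\}$. If $\Y$ is a Fr\'echet space with strictly positive elements, then \eqref{eq:AA} holds for all admissible $g$ exactly when the sublevel set of $f$ is empty or has interior points (Theorem~\ref{thm:sharp}). Thus the closure in \eqref{eq:chain} cannot be avoided.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:nat} proves two lemmas on naturally quasiconcave functions. Section~\ref{sec:comp} contains the main theorem and its consequences. We examine their sharpness in Section~\ref{sec:sharp} and turn to systemic risk in Section~\ref{sec:app}. Section~\ref{sec:concl} concludes. Three proofs are postponed to the appendices.

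\section{Convex and quasiconvex functions}\label{sec:prelim}

\subsection{Preliminaries}

Let $\X,\Y$ be Hausdorff locally convex spaces with duals $\X^*,\Y^*$. For a set $A$, we write $I_A$ for its indicator function, with values in $\{0,+\infty\}$, and $\sigma_A$ for its support function, with $\sigma_\emptyset\equiv-\infty$.

We give $\X^*$ any locally convex topology compatible with the duality. The weak$^*$ and Mackey topologies are allowed, and so is the norm topology if $\X$ is a reflexive Banach space. The \emph{closure} of $\theta\colon\X^*\to\overline{\R}$ is its lower semicontinuous hull
\[
\cl\theta(x^*)=\liminf_{z^*\to x^*}\theta(z^*)\coloneqq\sup_{N}\inf_{z^*\in N}\theta(z^*),
\]
where $N$ runs over the neighborhoods of $x^*$. We call $\theta$ \emph{sublinear} if its epigraph is convex, $\theta(0)\le0$, and $\theta(\lambda x^*)=\lambda\theta(x^*)$ for all $\lambda>0$ and $x^*\in\X^*$. The following fact is classical.

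\begin{lemma}\label{lem:sub}
Let $\theta$ be sublinear and $B\coloneqq\{x\in\X\mid \ip{\cdot,x}\le\theta\}$. If $B\ne\emptyset$, then $\cl\theta=\sigma_B$. If $B=\emptyset$, then $\cl\theta(0)=-\infty$.
\end{lemma}

\begin{proof}
By homogeneity, the conjugate of $\theta$ is $I_B$. If $B\neq\emptyset$, then $\cl\theta$ is proper and the Fenchel--Moreau theorem applies. Otherwise $\cl\theta$ has no continuous affine minorant, so it is improper. An improper lower semicontinuous convex function has no finite values, and $\cl\theta(0)\le0$.
\end{proof}

\subsection{The order structure}

Let $C\subseteq\X$ and $D\subsetneq\Y$ be closed convex cones. We write $y\le_D y'$ if $y'-y\in D$, and set
\[
D^\circ\coloneqq\{y^*\in\Y^*\mid \sigma_D(y^*)\le0\},\qquad
D^\#\coloneqq\{y\in D\mid \ip{y^*,y}<0\text{ for all }y^*\in D^\circ\setminus\{0\}\}.
\]
A set $S\subseteq\Y$ is \emph{monotone} if $S+D\subseteq S$. The same notation and terminology are used for $C$.

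Let $S\subseteq\Y$ be nonempty, convex, and monotone. Then $\sigma_S(y^*)<+\infty$ implies $y^*\in D^\circ$, so that
\begin{equation}\label{eq:sep}
\cl S=\{y\in\Y\mid \ip{y^*,y}\le\sigma_S(y^*)\text{ for all }y^*\in D^\circ\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:int}
\inte D\neq\emptyset\quad\Rightarrow\quad \cl S+D^\#\subseteq S.
\end{equation}
Indeed, $D$ is then supported at each boundary point, so $D^\#\subseteq\inte D$. For $y\in\cl S$ and $d\in\inte D$, the neighborhood $y+d-D$ of $y$ meets $S$, which gives $y+d\in S$.

\subsection{Penalty functions}

Fix a nonempty convex set $\K\subseteq\X$; the setting of \eqref{eq:AA} is $\K=\X$. For $h\colon\K\to\overline{\R}$ and $t\in\overline{\R}$, let $S_h^t\coloneqq\{x\in\K\mid h(x)\le t\}$. The function $h$ is \emph{quasiconvex} if these sets are convex. Its \emph{penalty function} and the \emph{left inverse} of the latter are
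\[
\alpha_h(x^*,t)\coloneqq\sigma_{S_h^t}(x^*),\qquad
\beta_h(x^*,s)\coloneqq\inf\{t\in\R\mid\alpha_h(x^*,t)\ge s\},\quad s\in\R.
\]
We put $\beta_h(x^*,\pm\infty)\coloneqq\pm\infty$. The same definitions apply to a function $f\colon\Y\to\overline{\R}$, which is \emph{decreasing} if its sublevel sets are monotone.

\section{Naturally quasiconcave vector-valued functions}\label{sec:nat}

For $g\colon\K\to\Y$ and $y^*\in D^\circ$, the \emph{scalarization} $y^*\circ g$ is the function $x\mapsto\ip{y^*,g(x)}$. We use the notions of \cite{AA}; the first one appears in \cite{Ta}.

\begin{definition}
(i) The function $g$ is \emph{naturally quasiconcave} if, for all $x_0,x_1\in\K$ and $\lambda\in[0,1]$, there is $\mu\in[0,1]$ with
$(1-\mu)g(x_0)+\mu g(x_1)\le_D g((1-\lambda)x_0+\lambda x_1)$.\\
(ii) It is \emph{lower demicontinuous} if all its scalarizations are lower semicontinuous on $\K$.\\
(iii) It is \emph{increasing} if $x\le_C x'$ implies $g(x)\le_D g(x')$. It is \emph{regularly increasing} if, in addition, $x'-x\in C^\#$ implies $g(x')-g(x)\in D^\#$.
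\end{definition}

Item (ii) is the equivalent form given in \cite[Prop.~3.7(iv)]{AA}. Natural quasiconcavity clearly makes every scalarization quasiconvex, and the converse also holds \cite[Prop.~3.7(iii)]{AA}.

The next lemma replaces the minimax inequality used in \cite{AA}. Its proof adapts the connectedness argument behind Sion's theorem \cite{Si,Ko}; see \cite{GM} for other minimax results with weakened semicontinuity. Because closures appear in the hypothesis, no semicontinuity is needed.

\begin{lemma}\label{lem:two}
Let $\varphi_0,\varphi_1\colon\K\to\R$ be such that $\varphi_\lambda\coloneqq(1-\lambda)\varphi_0+\lambda\varphi_1$ is quasiconvex for every $\lambda\in[0,1]$. Let $E_i\coloneqq\cl\{x\in\K\mid\varphi_i(x)<0\}$ for $i\in\{0,1\}$. If $V\subseteq\X$ is convex and $V\cap E_0\cap E_1=\emptyset$, then $\varphi_\lambda\ge0$ on $V\cap\K$ for some $\lambda\in[0,1]$.
\end{lemma}

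\begin{proof}
Suppose that $N_\lambda\coloneqq\{x\in V\cap\K\mid\varphi_\lambda(x)<0\}$ is nonempty for every $\lambda$. This set is convex, hence connected. It is covered by the closed sets $E_0$ and $E_1$, which have no common point in $V$. So it meets exactly one of them.

The sets $L_i\coloneqq\{\lambda\in[0,1]\mid N_\lambda\cap E_i\ne\emptyset\}$ therefore partition $[0,1]$, with $0\in L_0$ and $1\in L_1$. Both are relatively open, since $\lambda\mapsto\varphi_\lambda(x)$ is continuous for each $x$. This contradicts the connectedness of $[0,1]$.
\end{proof}

Convexity of images is known to follow from natural quasiconcavity combined with semicontinuity; see \cite{JON,FHV}. On open sets, monotonicity can take the place of semicontinuity.

\begin{lemma}\label{lem:image}
Suppose that $C-C=\X$, that $\K$ is monotone, and that $g$ is increasing and naturally quasiconcave. Then $g(V\cap\K)-D$ is convex for every open convex set $V\subseteq\X$.
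\end{lemma}

\begin{proof}
Let $x_0,x_1\in V\cap\K$, and write $x_\lambda=(1-\lambda)x_0+\lambda x_1$ and $y_\mu=(1-\mu)g(x_0)+\mu g(x_1)$. It suffices to show that $y_\mu\in g(V\cap\K)-D$ for each $\mu\in[0,1]$.

Choose $c\in C$ with $x_1-x_0\le_C c$, and an integer $N\geq1$ with $x_0+c/N\in V$ and $x_1+c/N\in V$. For $0\le j\le N$, choose $\mu_j\in[0,1]$ with $y_{\mu_j}\le_D g(x_{j/N})$, taking $\mu_0=0$ and $\mu_N=1$. For some $j<N$, the number $\mu$ lies between $\mu_j$ and $\mu_{j+1}$. The point $z\coloneqq x_{j/N}+c/N$ belongs to $V\cap\K$ and dominates both $x_{j/N}$ and $x_{(j+1)/N}$. Hence $g(z)$ dominates $y_{\mu_j}$ and $y_{\mu_{j+1}}$, and therefore $y_\mu$.
\end{proof}

\section{Quasiconvex compositions}\label{sec:comp}

\subsection{The main theorem}

Fix $f\colon\Y\to\overline{\R}$ and $g\colon\K\to\Y$. For $m\in\R$ and $y^*\in D^\circ$, let
\[
A^m\coloneqq S^m_{f\circ g},\qquad A^m_{y^*}\coloneqq\{x\in\K\mid\ip{y^*,g(x)}\le\alpha_f(y^*,m)\}.
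\]
The right-hand side of \eqref{eq:AA} is
\[
\Psi(x^*,m)\coloneqq\inf_{y^*\in D^\circ\setminus\{0\}}\sigma_{A^m_{y^*}}(x^*).
\]
If $S_f^m=\emptyset$, both sides of \eqref{eq:AA} equal $-\infty$. If $S_f^m\ne\emptyset$, we introduce the convex set
\[
M^m\coloneqq\{(y^*,t)\in D^\circ\times\R\mid t>\alpha_f(y^*,m)\}
\]
and define
\[
\Psi^+(x^*,m)\coloneqq\inf_{(y^*,t)\in M^m}\alpha_{y^*\circ g}(x^*,t),\qquad
B^m\coloneqq\bigcap_{(y^*,t)\in M^m}\cl S^t_{y^*\circ g}.
\]
The pairs $(0,t)$ with $t>0$ belong to $M^m$ and contribute $\sigma_\K(x^*)$ and $\cl\K$, respectively. Closures of $\Psi$ and $\Psi^+$ are taken in the first argument.

\begin{theorem}\label{thm:main}
Suppose that $g$ is naturally quasiconcave. Let $f$ be arbitrary, and let $m\in\R$ satisfy $S_f^m\neq\emptyset$.\\
(i) The function $\Psi^+(\cdot,m)$ is sublinear, and $\alpha_{f\circ g}(\cdot,m)\le\Psi(\cdot,m)\le\Psi^+(\cdot,m)$.\\
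(ii) If $B^m\ne\emptyset$, then $\cl\Psi^+(\cdot,m)=\sigma_{B^m}$. If $B^m=\emptyset$, then $\cl\Psi^+(0,m)=-\infty$.\\
(iii) Let $A^m\ne\emptyset$. Then
\begin{equation}\label{eq:main}
\alpha_{f\circ g}(\cdot,m)=\cl\Psi(\cdot,m)=\cl\Psi^+(\cdot,m)
\end{equation}
if and only if
\begin{equation}\label{eq:R}
B^m=\cl\conv A^m.
\end{equation}
In particular, \eqref{eq:R} implies the chain rule \eqref{eq:chain}.
\end{theorem}

\begin{proof}
(i) The first inequality holds because $A^m\subseteq A^m_{y^*}$. The second holds because $A^m_{y^*}\subseteq S^t_{y^*\circ g}$ for $(y^*,t)\in M^m$, and because $\Psi(\cdot,m)\le\sigma_\K$. As an infimum of support functions, $\Psi^+(\cdot,m)$ is positively homogeneous and nonpositive at $0$. It remains to show that, for $x_0^*,x_1^*\in\X^*$ and real numbers $r_i>\Psi^+(x_i^*,m)$,
\begin{equation}\label{eq:subadd}
\Psi^+(x_0^*+x_1^*,m)\le r_0+r_1.
\end{equation}

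Choose $(y_i^*,t_i)\in M^m$ with $\alpha_{y_i^*\circ g}(x_i^*,t_i)<r_i$. For $\lambda\in[0,1]$, put
\[
(y^*_\lambda,t_\lambda)\coloneqq(1-\lambda)(y_0^*,t_0)+\lambda(y_1^*,t_1)\in M^m,\qquad \varphi_\lambda\coloneqq y_\lambda^*\circ g-t_\lambda.
\]
Each $\varphi_\lambda$ is quasiconvex. In the notation of Lemma~\ref{lem:two}, we have $\ip{x_i^*,\cdot}\le r_i$ on $E_i$. Hence the convex set
\[
V\coloneqq\{x\in\X\mid\ip{x_0^*+x_1^*,x}>r_0+r_1\}
\]
misses $E_0\cap E_1$. The lemma gives $\lambda$ with $y_\lambda^*\circ g\ge t_\lambda$ on $V\cap\K$. Take $t$ with $\alpha_f(y_\lambda^*,m)<t<t_\lambda$. Then $(y_\lambda^*,t)\in M^m$ and $S^t_{y_\lambda^*\circ g}\cap V=\emptyset$. Thus $\alpha_{y_\lambda^*\circ g}(x_0^*+x_1^*,t)\le r_0+r_1$, which proves \eqref{eq:subadd}.

(ii) Since $S^t_{y^*\circ g}$ is convex, $\ip{\cdot,x}\le\alpha_{y^*\circ g}(\cdot,t)$ holds if and only if $x\in\cl S^t_{y^*\circ g}$. So $\ip{\cdot,x}\le\Psi^+(\cdot,m)$ if and only if $x\in B^m$. Now apply Lemma~\ref{lem:sub}.

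(iii) The set $B^m$ is closed and convex, and it contains $A^m$. By (i), (ii), and the lower semicontinuity of support functions,
\[
\sigma_{A^m}=\alpha_{f\circ g}(\cdot,m)\le\cl\Psi(\cdot,m)\le\cl\Psi^+(\cdot,m)=\sigma_{B^m}.
\]
The two ends coincide exactly when \eqref{eq:R} holds.
\end{proof}

Condition \eqref{eq:R} can come from the topology, from the size of $A^m$, or from the order. Only the first case below asks for any continuity of $g$. The proof is in Appendix~\ref{app:4}.

\begin{theorem}\label{thm:cond}
Suppose that $f$ is decreasing, lower semicontinuous, and quasiconvex, and that $g$ is naturally quasiconcave. Let $S_f^m\ne\emptyset$, and assume one of the following:\\
(a) $\K$ is closed and $g$ is lower demicontinuous;\\
(b) $\inte A^m\ne\emptyset$;\\
(c) $\K$ is monotone, $g$ is increasing, and $\inte C\ne\emptyset$;\\
(d) $\K$ is monotone, $g$ is increasing, $\X$ is a Banach space with $C-C=\X$, and $\Y$ is metrizable.\\
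Then \eqref{eq:R} holds. Consequently, \eqref{eq:chain} and \eqref{eq:main} hold if $A^m\ne\emptyset$.

The lower semicontinuity of $f$ may be omitted if, in addition, $C^\#\ne\emptyset$, $\inte D\ne\emptyset$, $\K$ is monotone, and $g$ is regularly increasing.
\end{theorem}

Dual representations of quasiconvex functions are written in terms of the left inverse of the penalty function \cite{DK}. The next corollary, also proved in Appendix~\ref{app:4}, gives the chain rule for it.

\begin{corollary}\label{cor:beta}
Suppose that $g$ is naturally quasiconcave and that \eqref{eq:R} holds for every $m$ with $A^m\neq\emptyset$. Then, for all $x^*\in\X^*$ and $s\in\R$,
\[
\beta_{f\circ g}(x^*,s)=\max\Big\{\inf_{\K}f\circ g,\ \ \sup_{s'<s}\ \limsup_{z^*\to x^*}\ \sup_{y^*\in D^\circ\setminus\{0\}}\beta_f\big(y^*,\beta_{y^*\circ g}(z^*,s')\big)\Big\}.
\]
\end{corollary}

\subsection{Three cases without closure}

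In the first case, strict monotonicity is replaced by the condition
\begin{equation}\label{eq:N}
A^m_{y^*}\subseteq\cl\{x\in\K\mid\ip{y^*,g(x)}<\alpha_f(y^*,m)\}\quad\text{for all }y^*\in D^\circ\setminus\{0\}.
\end{equation}
As in \cite[Prop.~4.8]{AA}, it holds when $C^\#\ne\emptyset$, $\K$ is monotone, and $g$ is regularly increasing. Indeed, passing from $x$ to $x+\varepsilon c$ with $c\in C^\#$ and $\varepsilon>0$ strictly decreases $y^*\circ g$.

\begin{theorem}\label{thm:exact}
Suppose that $g$ is naturally quasiconcave, that $S_f^m\ne\emptyset$, and that \eqref{eq:R} holds.\\
(i) If $\inte S_f^m\ne\emptyset$ and \eqref{eq:N} holds, then \eqref{eq:AA} holds for every $x^*\in\X^*$, and the infimum is attained.\\
(ii) If $\K$ is weakly compact, then \eqref{eq:AA} holds for every $x^*\in\X^*$.\\
(iii) If $\dim\X<\infty$ and $A^m\ne\emptyset$, then \eqref{eq:AA} holds for every $x^*$ outside the relative boundary of the convex cone $\dom\alpha_{f\circ g}(\cdot,m)$.
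\end{theorem}

\begin{proof}
(i) Fix $s_0\in\inte S_f^m$ and put $\gamma(y^*)\coloneqq\alpha_f(y^*,m)-\ip{y^*,s_0}$, which is positive for $y^*\neq0$. The set $Q\coloneqq\{v^*\in D^\circ\mid\gamma(v^*)\le1\}$ is weak$^*$ closed and lies in the polar of a neighborhood of $0$. So it is weak$^*$ compact. For $v^*\in Q$, let
\[
O_{v^*}\coloneqq\{x\in\K\mid\ip{v^*,g(x)-s_0}<1\}.
\]
Each $A^m_{y^*}$ with $y^*\neq0$ contains one of these sets: take $v^*=y^*/\gamma(y^*)$ if $\gamma(y^*)<+\infty$, and $v^*=0$ otherwise.

We claim that, for $u^*\in\X^*$ and $r\in\R$,
\begin{equation}\label{eq:claim}
\cl\Psi(u^*,m)\le r\quad\Rightarrow\quad \sigma_{A^m_{y^*}}(u^*)\le r\ \text{ for some }y^*\in D^\circ\setminus\{0\}.
\end{equation}
The premise gives nets $z_i^*\to u^*$, $r_i\to r$, and $v_i^*\in Q$ such that $\ip{z_i^*,\cdot}\le r_i$ on $O_{v_i^*}$. Passing to a subnet, we may assume that $v_i^*\to v^*\in Q$. Every $x\in O_{v^*}$ eventually lies in $O_{v_i^*}$, so $\ip{u^*,\cdot}\le r$ on $O_{v^*}$. If $v^*=0$, then $O_{v^*}=\K$ and any $y^*$ works. If $v^*\neq0$, then \eqref{eq:N} and $\gamma(v^*)\le1$ give $A^m_{v^*}\subseteq\cl O_{v^*}$, so $y^*=v^*$ works.

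Let $A^m\neq\emptyset$. If $\alpha_{f\circ g}(x^*,m)=+\infty$, then every $y^*$ attains this value. Otherwise, by \eqref{eq:main}, we can apply \eqref{eq:claim} with $u^*=x^*$ and $r=\alpha_{f\circ g}(x^*,m)$.

Let $A^m=\emptyset$. Then $B^m=\emptyset$, and by Theorem~\ref{thm:main} we can apply \eqref{eq:claim} with $u^*=0$ and $r=-1$. The resulting set $A^m_{y^*}$ is empty, so this $y^*$ attains the value $-\infty$ for every $x^*$.

(ii) The convex function $\Psi^+(\cdot,m)$ is majorized by $\sigma_\K$, which is finite and Mackey continuous. Hence it is either identically $-\infty$, or finite and Mackey continuous. In both cases it equals its Mackey closure. By Theorem~\ref{thm:main}(ii), it equals $\sigma_{B^m}$, also when $B^m=\emptyset$. Since $\sigma_{B^m}=\sigma_{A^m}$, Theorem~\ref{thm:main}(i) gives the result.

(iii) A proper convex function on a finite-dimensional space agrees with its closure off the relative boundary of its domain, and the two domains have the same closure and relative interior \cite[Thm.~7.4, Cor.~7.4.1]{Ro}. Apply this to $\Psi^+(\cdot,m)$ and use Theorem~\ref{thm:main}.
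\end{proof}

\begin{corollary}\label{cor:solid}
Suppose that $C^\#\ne\emptyset$, $\inte D\ne\emptyset$, and $\K$ is monotone. Let $f$ be decreasing and quasiconvex, and let $g$ be regularly increasing and naturally quasiconcave. Assume one of the conditions (a), (c), (d) of Theorem~\ref{thm:cond}. Then, for all $x^*\in\X^*$ and $m\in\R$,
\[
\alpha_{f\circ g}(x^*,m)=\min_{y^*\in D^\circ\setminus\{0\}}\alpha_{y^*\circ g}\big(x^*,\alpha_f(y^*,m)\big).
\]
\end{corollary}

\begin{proof}
We may assume that $S_f^m\ne\emptyset$. This set contains a translate of $D$, so it has interior points. Condition \eqref{eq:N} holds, and \eqref{eq:R} follows from the last part of Theorem~\ref{thm:cond}. Apply Theorem~\ref{thm:exact}(i).
\end{proof}

In finite dimensions, a cone with a strictly positive element has interior points. Hence, for finite-dimensional $\X$ and $\Y$, Corollary~\ref{cor:solid} gives \cite[Thm.~4.6]{AA} with attainment and without semicontinuity of either $f$ or $g$.

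\section{Compact cone generators and sharpness}\label{sec:sharp}

\subsection{The need for the closure}

A \emph{cone generator} for $D^\circ$ is a subset of $D^\circ$ that contains a positive multiple of each nonzero element of $D^\circ$. The definition in \cite{AA} allows it to contain $0$.

\begin{remark}
Suppose that $D^\circ$ has a weak$^*$ compact convex generator $G$ with $0\notin G$. Separation gives $e\in\Y$ with $\ip{\cdot,e}\le-1$ on $G$. The set $U\coloneqq\{y\mid \sup_{y^*\in G}|\ip{y^*,y}|\le1\}$ is a Mackey neighborhood of $0$, and $e+U\subseteq D$. The hypotheses and conclusion of \cite[Thm.~4.6]{AA} do not change if $\Y$ is given its Mackey topology. So Corollary~\ref{cor:solid} contains that theorem for every generator that avoids $0$.
\end{remark}

The generator used for Lebesgue spaces in \cite[Prop.~5.2]{AA} is the intersection of $D^\circ$ with the unit ball, so it contains $0$. At $y^*=0$, the inclusion in \eqref{eq:N} fails, and so does \cite[Prop.~4.10]{AA}. The conclusion can then fail as well.

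\begin{example}\label{ex:L2}
Let $\K=\X=\Y=L^2(0,1)$, ordered by the cone $C=D$ of nonnegative functions. Let $g(x)(\omega)\coloneqq\omega x(\omega)$ and $f\coloneqq I_S$, where
\[
S\coloneqq\{y\in\Y\mid\text{there is }t\in[0,1]\text{ with }y(\omega)\ge t^2-t\omega\text{ for a.e. }\omega\}.
\]
The set $S$ is the sum of a compact set and $D$, so it is closed and monotone. It is convex because $t^2-t\omega$ is convex in $t$. The map $g$ is linear, continuous, and regularly increasing. Thus all hypotheses of \cite[Thm.~4.6]{AA} hold.

An inequality $x(\omega)\ge t^2/\omega-t$ with $x\in L^2(0,1)$ forces $t=0$. Hence $A^0=C$ and $\alpha_{f\circ g}(-z,0)=0$ for all $z\in C$.

Now let $z,w\in C\setminus\{0\}$. The set $A^0_{-w}$ is the halfspace
\[
\Big\{x\ \Big|\ -\int_0^1\omega wx\,d\omega\le\max_{t\in[0,1]}\Big(t\int_0^1\omega w\,d\omega-t^2\int_0^1 w\,d\omega\Big)\Big\}.
\]
Its support function is finite at $-z$ exactly when $z$ is a positive multiple of $\omega w$. Therefore
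\[
\Psi(-z,0)=\frac{\big(\int_0^1 z\,d\omega\big)^2}{4\int_0^1 (z/\omega)\,d\omega}>0\quad\text{if }z/\omega\in L^2(0,1),
\]
and $\Psi(-z,0)=+\infty$ otherwise. So \eqref{eq:AA} fails at $m=0$ for every $x^*\in C^\circ\setminus\{0\}$, whereas \eqref{eq:chain} holds by Theorem~\ref{thm:cond}.
\end{example}

The next theorem shows that the interiority assumption in Theorem~\ref{thm:exact}(i) cannot be weakened, even if only regularly increasing affine maps are considered. For the necessity of interiority conditions in convex duality, compare \cite{ET}. The proof is in Appendix~\ref{app:5}.

\begin{theorem}\label{thm:sharp}
Let $\Y$ be a Fr\'echet space with $D^\#\ne\emptyset$. Let $f$ be decreasing, lower semicontinuous, and quasiconvex, and let $S_f^m\ne\emptyset$. The following are equivalent.\\
(i) $\inte S_f^m\ne\emptyset$.\\
(ii) Formula \eqref{eq:AA} holds at the level $m$ for every $(\X,C)$ with $C^\#\ne\emptyset$, every regularly increasing, lower demicontinuous, naturally quasiconcave $g\colon\X\to\Y$, and every $x^*\in C^\circ\setminus\{0\}$.\\
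(iii) The same holds for $(\X,C)=(\ell^2,\ell^2_+)$ and every continuous, affine, regularly increasing $g$.
\end{theorem}

\subsection{The assumptions on the inner function}

Condition \eqref{eq:R} does not follow from natural quasiconcavity alone.

\begin{example}
Let $\K=\X=\Y=\R^2$, $D=\R^2_+$, and $f=I_D$. Let $g$ equal $(1,1)$ on $L\coloneqq\R_+\times\{0\}$, $(-1,1)$ on the open lower halfplane, and $(1,-1)$ elsewhere. A nonempty sublevel set of a scalarization is $L$, the union of $L$ with the open lower halfplane, the closed upper halfplane, or $\R^2$. So $g$ is naturally quasiconcave. However, $A^0=L$ and $B^0=\R\times\{0\}$.
\end{example}

Nor can natural quasiconcavity be relaxed to the usual quasiconcavity with respect to a cone.

\begin{proposition}\label{prop:conv}
Let $C-C=\X$. Let $g\colon\X\to\Y$ be increasing and lower demicontinuous, and suppose that $\{x\mid y\le_D g(x)\}$ is convex for each $y\in\Y$. Then $g$ is naturally quasiconcave if and only if \eqref{eq:chain} holds at $m=0$ for every $f=I_{y+D}$ with $y\in g(\X)-D$.
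\end{proposition}

\begin{proof}
The ``only if'' part follows from Theorem~\ref{thm:cond}(a). Conversely, fix $x_0,x_1\in\X$ and define $x_\lambda,y_\mu$ as in the proof of Lemma~\ref{lem:image}. For $\mu\in[0,1]$, the set $F_\mu\coloneqq\{x\mid y_\mu\le_D g(x)\}$ is closed and convex. It is nonempty, since it contains every common upper bound of $x_0$ and $x_1$.

Suppose that $F_\mu$ misses the segment $[x_0,x_1]$. Then there are $x^*$ and $r$ with $\sigma_{F_\mu}(x^*)<r<\ip{x^*,x_i}$ for $i=0,1$. By \eqref{eq:chain} for $f=I_{y_\mu+D}$, there are $z^*$ and $y^*\in D^\circ\setminus\{0\}$ with $\sigma_{A^0_{y^*}}(z^*)<r<\ip{z^*,x_i}$ for $i=0,1$. Hence $\ip{y^*,g(x_i)}>\ip{y^*,y_\mu}$ for both $i$, which is impossible.

Thus $J_\mu\coloneqq\{\lambda\in[0,1]\mid x_\lambda\in F_\mu\}$ is a nonempty interval for each $\mu$. By lower demicontinuity, $\{(\lambda,\mu)\mid\lambda\in J_\mu\}$ is compact. Fix $\lambda\in[0,1]$. The sets of those $\mu$ for which $J_\mu$ meets $[0,\lambda]$, respectively $[\lambda,1]$, are closed and cover $[0,1]$. The first contains $0$ and the second contains $1$, so they share some $\mu$. Then $\lambda\in J_\mu$, as required.
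\end{proof}

\section{Applications to systemic risk measures}\label{sec:app}

Fix a probability space $(\Omega,\mathcal F,\P)$ and conjugate exponents $p,q\in[1,+\infty]$. The spaces $L^p$ carry the almost sure order. They have the norm topology if $p<+\infty$ and the weak$^*$ topology if $p=+\infty$. Let $\rho\colon L^p(\R)\to\overline{\R}$ be decreasing, lower semicontinuous, and quasiconvex. Let $\mathcal M^q$ be the set of probability measures $\Q\ll\P$ with density in $L^q$, and abbreviate $\alpha_\rho(\Q,m)\coloneqq\alpha_\rho(-\frac{d\Q}{d\P},m)$.

Since $A^m_{y^*}$ is unchanged when $y^*$ is multiplied by a positive number, a map $\Lambda\colon\K\to L^p(\R)$ on $\K\subseteq L^p(\R^n)$ gives
\[
\Psi(X^*,m)=\inf_{\Q\in\mathcal M^q}\sup\big\{\E[X^{\mathsf T}X^*]\ \big|\ X\in\K,\ \E_\Q[-\Lambda(X)]\le\alpha_\rho(\Q,m)\big\}.
\]

\subsection{General aggregation maps and capital injections}

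Let $\Lambda\colon L^p(\R^n)\to L^p(\R)$ be increasing and naturally quasiconcave. If $p<+\infty$, then Theorem~\ref{thm:cond}(d) gives
\[
\alpha_{\rho\circ\Lambda}(X^*,m)=\liminf_{Z^*\to X^*}\Psi(Z^*,m)
\]
whenever $S^m_{\rho\circ\Lambda}\ne\emptyset$. No continuity, boundedness, or strict monotonicity of $\Lambda$ is required. For $1<p<+\infty$, the lower limit may be taken in the norm of $L^q$.

The quasiconvex analogue of the capital-sensitive measures of \cite{FRW} is raised as a question in \cite[Sect.~7]{AA}. For a shock $X$, a level $m$, and weights $w\in\R^n$, the least cost of an acceptable deterministic injection is
\[
r(w)\coloneqq\inf\{w^{\mathsf T}z\mid z\in\R^n,\ \rho(\Lambda(X+z))\le m\}.
\]

\begin{proposition}
Let $p\in[1,+\infty]$, let $\Lambda$ be increasing and naturally quasiconcave, and suppose that an acceptable injection exists. For every $w$ outside the relative boundary of the cone $\{r>-\infty\}$,
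\[
r(w)=\sup_{\Q\in\mathcal M^q}\inf\big\{w^{\mathsf T}z\ \big|\ z\in\R^n,\ \E_\Q[-\Lambda(X+z)]\le\alpha_\rho(\Q,m)\big\}.
\]
If the acceptable injections are bounded from below, this covers all strictly positive $w$.
\end{proposition}

\begin{proof}
Apply Theorems~\ref{thm:cond}(c) and \ref{thm:exact}(iii) to $g(z)\coloneqq\Lambda(X+z)$ on $\R^n$, with $x^*=-w$. Under the last assumption, $\{r>-\infty\}=\R^n_+$.
\end{proof}

For such weights, the capital needed to satisfy all models $\Q$ at once is the supremum of the amounts needed for each model separately.

\subsection{The Eisenberg--Noe model}

In the model of \cite{EN}, as formulated in \cite[Sect.~6.3]{AA}, bank $i$ has total liability $\bar p_i$ and owes the fraction $a_{ij}\ge0$ of it to node $j$. Node $0$ is society. Given assets $x\in\R^n_+$, society receives
\[
\tilde\Lambda(x)\coloneqq\max\Big\{\sum_{i=1}^na_{i0}u_i\ \Big|\ 0\le u_i\le\bar p_i,\ \ u_i\le x_i+\sum_{j=1}^na_{ji}u_j\ \text{ for all }i\Big\}.
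\]
This function is concave, continuous, and bounded. The second constraint for bank $i$ is redundant when $x_i\ge\bar p_i$, so $\tilde\Lambda(x)=\tilde\Lambda(x\wedge\bar p)$. In particular, $\Lambda(X)\coloneqq\tilde\Lambda\circ X$ is not regularly increasing. Nevertheless, the formula holds without closure.

\begin{proposition}
Let $p\in[1,+\infty]$ and $\K=L^p(\R^n_+)$. Then $\alpha_{\rho\circ\Lambda}(X^*,m)=\Psi(X^*,m)$ for all $X^*\in L^q(\R^n_-)$ and $m\in\R$.
\end{proposition}

\begin{proof}
We may assume that $S^m_\rho\neq\emptyset$. Replacing $X$ by $X\wedge\bar p$ preserves $\Lambda(X)$ and does not decrease $\E[X^{\mathsf T}X^*]$. So neither side changes if $\K$ is replaced by the order interval $[0,\bar p]$, which is $\sigma(L^p,L^q)$-compact.

On this interval, the sublevel sets of the scalarizations of $\Lambda$ are convex, and they are closed in $L^1$ by dominated convergence. Hence they are $\sigma(L^1,L^\infty)$-closed, and therefore $\sigma(L^p,L^q)$-closed. Theorems~\ref{thm:cond}(a) and \ref{thm:exact}(ii) now apply.
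\end{proof}

\section{Conclusion}\label{sec:concl}

Natural quasiconcavity of $g$ alone makes $\Psi^+(\cdot,m)$ sublinear. At levels with a nonempty sublevel set, this reduces the chain rule for penalty functions to the identity of sets \eqref{eq:R}. Theorem~\ref{thm:cond} derives that identity from semicontinuity, from an interior point, or from monotonicity in suitably ordered spaces. Compactness and strict monotonicity are needed only for refinements such as removing the closure, and Section~\ref{sec:sharp} shows that the closure cannot always be removed. We have not treated conditional risk measures, for which the level $m$ is itself random.

\appendix

\section{Proofs of some results in Section~\ref{sec:comp}}\label{app:4}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Write $S=S_f^m$. This set is closed, convex, and monotone, so \eqref{eq:sep} gives
\begin{equation}\label{eq:A}
A^m=\bigcap_{(y^*,t)\in M^m}S^t_{y^*\circ g}.
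\end{equation}
Since $B^m$ is closed, convex, and contains $A^m$, it suffices to prove that $B^m\subseteq\cl A^m$. Let $x\in B^m$.

(a) The sets in \eqref{eq:A} are closed, so $x\in A^m$.

(b) Let $a\in\inte A^m$. Each convex set in \eqref{eq:A} has $a$ in its interior and $x$ in its closure. So it contains $(1-\varepsilon)x+\varepsilon a$ for every $\varepsilon\in(0,1]$. These points lie in $A^m$ and tend to $x$ as $\varepsilon\to0$.

(c) Let $c\in\inte C$ and $\varepsilon>0$. Each set in \eqref{eq:A} is monotone and meets the neighborhood $x+\varepsilon c-C$ of $x$. Hence $x+\varepsilon c\in A^m$.

(d) Let $(U_k)_{k\ge1}$ be a base of open convex neighborhoods of $0$ in $\Y$. The sets $A_k\coloneqq g^{-1}(S+U_k)$ are monotone, and their intersection is $A^m$.

We first show that $x\in\cl A_k$ for each $k$. Otherwise some open convex neighborhood $V$ of $x$ misses $A_k$. Since $x\in\cl\K$, the set $g(V\cap\K)-D$ is nonempty. It is convex by Lemma~\ref{lem:image}, and it misses the open, convex, monotone set $S+U_k$. So there is $y^*\ne0$ with
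\[
\sigma_S(y^*)+\sigma_{U_k}(y^*)\le\ip{y^*,g(v)}\quad\text{for all }v\in V\cap\K.
\]
Both terms on the left are finite. Hence $y^*\in D^\circ$, and $\sigma_{U_k}(y^*)>0$ because $y^*\neq0$. With $t\coloneqq\sigma_S(y^*)+\frac12\sigma_{U_k}(y^*)$, we get $(y^*,t)\in M^m$ and $V\cap S^t_{y^*\circ g}=\emptyset$. This contradicts $x\in B^m$.

We now use the Krein--\v{S}mulian theorem on closed generating cones in Banach spaces \cite[Ch.~2]{AT}: there is $\kappa>0$ such that each $u\in\X$ satisfies $u\le_C c$ for some $c\in C$ with $\|c\|\le\kappa\|u\|$. Given $\varepsilon>0$, choose $a_k\in A_k$ with $\|a_k-x\|\le2^{-k}\varepsilon/\kappa$. Then choose $c_k\in C$ with $a_k-x\le_C c_k$ and $\|c_k\|\le2^{-k}\varepsilon$. The point $x+\sum_kc_k$ dominates every $a_k$, so it belongs to $\bigcap_kA_k=A^m$. Its distance from $x$ is at most $\varepsilon$.

For the last assertion, note that $B^m$ does not change when $S$ is replaced by $\cl S$. The arguments above therefore give $B^m\subseteq\cl g^{-1}(\cl S)$. If $g(u)\in\cl S$, $c\in C^\#$, and $\varepsilon>0$, then $g(u+\varepsilon c)\in\cl S+D^\#\subseteq S$ by \eqref{eq:int}. Thus $g^{-1}(\cl S)\subseteq\cl A^m$.
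\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Denote the supremum over $y^*$ by $\Gamma(z^*,s')$.

Let $m>\beta_{f\circ g}(x^*,s)$ and $s'<s$. Then $\alpha_{f\circ g}(x^*,m)\ge s$, so there is $x\in A^m$ with $\ip{x^*,x}>s'$. In particular, $\inf_\K f\circ g\le m$. For all $z^*$ near $x^*$, we have $\ip{z^*,x}>s'$, and hence
\[
\beta_{y^*\circ g}(z^*,s')\le\ip{y^*,g(x)}\le\alpha_f(y^*,m)\quad\text{for all }y^*\in D^\circ\setminus\{0\}.
\]
So $\Gamma(z^*,s')\le m$. This proves the inequality ``$\ge$''.

For the reverse inequality, let $\inf_\K f\circ g<m<\beta_{f\circ g}(x^*,s)$. Then $A^m\ne\emptyset$, and $\alpha_{f\circ g}(x^*,m)<s'$ for some $s'<s$. By \eqref{eq:main}, every neighborhood of $x^*$ contains a point $z^*$ with $\alpha_{y^*\circ g}(z^*,t)<s'$ for some $(y^*,t)\in M^m$.

If $y^*\ne0$, then $\beta_{y^*\circ g}(z^*,s')\ge t>\alpha_f(y^*,m)$, which gives $\Gamma(z^*,s')\ge m$. If $y^*=0$, then $\sigma_\K(z^*)<s'$. In this case $\beta_{v^*\circ g}(z^*,s')=+\infty$ for all $v^*\in D^\circ$, so $\Gamma(z^*,s')=+\infty$. Hence $\limsup_{z^*\to x^*}\Gamma(z^*,s')\ge m$.
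\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:5}

The implication (i)$\Rightarrow$(ii) follows from Theorems~\ref{thm:cond}(a) and \ref{thm:exact}(i), and (ii)$\Rightarrow$(iii) is clear. Suppose that $\inte S_f^m=\emptyset$. Fix $s_0\in S_f^m$ and put $S\coloneqq S_f^m-s_0$. Then $D\subseteq S$ and $\sigma_S\ge0$. We construct a linear operator $T$ such that $g=s_0+T$ violates (iii).

\emph{Step 1: a discontinuous functional.} Fix $\pi\in D^\#$ and a decreasing base $(U_k)_{k\ge1}$ of open neighborhoods of $0$ in $\Y$. The subspace $D-D$ is dense, because a continuous functional vanishing on $D$ lies in $D^\circ$ and vanishes at $\pi$.

We choose $d_k,d_k'\in D$ and $y_k^*\in D^\circ$ recursively. Let $\pi_k\coloneqq\pi+\sum_{j<k}(d_j+d_j')$. The complement of $S$ is open and dense, so there is $v_k=d_k-d_k'\in U_k$ with
\[
\sum_{j<k}|\ip{y_j^*,v_k}|<1,\qquad \pi_k+\frac{2^{-k}}{3}v_k\notin S.
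\]
By \eqref{eq:sep}, some $y_k^*\in D^\circ$ satisfies $\sigma_S(y_k^*)<\ip{y_k^*,\pi_k}+\frac{2^{-k}}3\ip{y_k^*,v_k}$. As $\ip{y_k^*,\pi_k}\le0\le\sigma_S(y_k^*)$, we have $\ip{y_k^*,v_k}>0$. After rescaling,
\begin{equation}\label{eq:hump}
\ip{y_k^*,v_k}=3,\qquad \sigma_S(y_k^*)+|\ip{y_k^*,\pi_k}|<2^{-k}.
\end{equation}

For $j>k$, we have $|\ip{y_j^*,d_k}|+|\ip{y_j^*,d_k'}|\le|\ip{y_j^*,\pi_j}|<2^{-j}$. Likewise, $|\ip{y_j^*,\pi}|<2^{-j}$ for all $j$. List the vectors $\pi,d_1,d_1',d_2,d_2',\dots$ as $u_1,u_2,\dots$. The series
\[
\phi(u)\coloneqq\sum_{j\ge1}\ip{y_j^*,u}
\]
converges absolutely on their linear span and defines a linear functional there. It satisfies $\phi(u_i)\le0$, $\phi(\pi)<0$, and
\begin{equation}\label{eq:disc}
\phi(v_k)\ge-1+3-1=1\quad\text{for all }k,\qquad\text{although }v_k\to0.
\end{equation}

\emph{Step 2: the operator.} Choose $\varepsilon_i>0$ with $2^i\varepsilon_iu_i\in U_i$ and $\varepsilon_i|\phi(u_i)|\le2^{-i}$. Since $\Y$ is complete,
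\[
Tx\coloneqq\sum_{i\ge1}\varepsilon_ix_iu_i
\]
defines a continuous linear map $T\colon\ell^2\to\Y$ with $T(\ell^2_+)\subseteq D$. The set $(\ell^2_+)^\#$ consists of the strictly positive sequences in $\ell^2$, and for these $Tx\in\varepsilon_1x_1\pi+D\subseteq D^\#$. So $g=s_0+T$ is regularly increasing.

\emph{Step 3: the gap.} The sequence $x^*\coloneqq(\varepsilon_i\phi(u_i))_{i\ge1}$ belongs to $(\ell^2_+)^\circ\setminus\{0\}$. Because $\sum_j|\ip{y_j^*,u_i}|=|\phi(u_i)|$, we may interchange the order of summation. If $Tx\in S$, then \eqref{eq:hump} gives
\[
\ip{x^*,x}=\sum_{j\ge1}\ip{y_j^*,Tx}\le\sum_{j\ge1}\sigma_S(y_j^*)\le1.
\]
Hence $0\le\alpha_{f\circ g}(x^*,m)\le1$.

On the other hand, each set $A^m_{y^*}=\{x\mid\ip{y^*,Tx}\le\sigma_S(y^*)\}$ contains the kernel of $y^*\circ T$. If $x^*$ were bounded above on $A^m_{y^*}$, it would vanish on this kernel, so that $x^*=\lambda\,y^*\circ T$ for some $\lambda\in\R$. This would give $\phi(u_i)=\lambda\ip{y^*,u_i}$ for all $i$, contradicting \eqref{eq:disc}. Therefore $\Psi(x^*,m)=+\infty$, and (iii) fails. \qed

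\end{document}
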